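# The Price of Individual Rationality in Score-Based Social Distance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a score-based social distance game, each agent evaluates the other members of its coalition by applying a scoring vector to their distances in a social network. A welfare-maximizing outcome may contain agents who would rather be alone. We ask how much welfare is lost if such agents must be free to leave.

We answer this for every fixed *generic* scoring vector, meaning that no entry is zero and that a negative second entry is strictly larger than the score of distance three. For $n$ agents, the worst-case ratio between the optimal welfare and the optimal individually rational welfare is $1$, $\tilde\Theta(n^{1/2})$, $\tilde\Theta(n^{2/3})$ or $\Theta(n/\log n)$. The choice between the two middle regimes depends only on the parity of the number of positive entries. We also settle the small-world question of Ganian et al. for open scoring vectors with a negative entry. Optimal coalitions always have diameter $O(\log\log n)$, and this is tight whenever the scores satisfy $s(1)+s(2)>0$ and $s(3)<s(2)$.

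## 1 Introduction

Coalition formation on social networks has to reconcile the interests of a group with those of its members. In the social distance games of Brânzei and Larson [2011], agents benefit from nearby members of their coalition. The welfare cost of Nash stability in these games was studied by Kaklamanis et al. [2018] and Balliu et al. [2019], and Flammini et al. [2021] studied it for a generalization with non-negative scoring vectors. When utilities are non-negative, the weakest stability requirement comes for free. This requirement is *individual rationality*: no agent prefers being alone to its coalition.

Ganian et al. [2023] introduced a non-normalized model in which distant members may have negative scores. They showed that individual rationality is then a real constraint. For the vector $(1,1,-1,-1,-1,-1)$ they give a ten-agent network whose unique optimum has welfare $62$ and contains an agent with negative utility. That agent is kept because it shortens paths between others. When it leaves, the welfare drops to $60$.

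To our knowledge, no larger gap has been exhibited, and the size of the gap has not been investigated. Recent work on individual rationality in hedonic games [Fioravantes et al., 2026] concerns other preference classes and constrained outcomes.

**Contribution.** We study the *price of individual rationality*, the worst-case ratio between the maximum welfare and the maximum welfare of an individually rational outcome. Our main result (Theorem 5) determines it, up to logarithmic factors, for every generic scoring vector $s$. It covers both *closed* vectors, which forbid distances beyond their length, and *open* vectors, which repeat their last entry. Let $p$ be the number of positive entries of $s$. The last three rows below assume that $s$ has a negative entry.

| Generic vector | Price | Closed example |
|---|---|---|
| no negative entry, or $s_1+s_2\le0$ | $1$ | $(1,-1)$ |
| $p=1$ and $s_1+s_2>0$ | $\Theta(n/\log n)$ | $(2,-1)$ |
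| $p$ even | $\tilde\Theta(n^{1/2})$ | $(1,1,-1)$ |
| $p\ge3$ odd | $\tilde\Theta(n^{2/3})$ | $(1,1,1,-1)$ |

For generic vectors, individual rationality is therefore either free or polynomially expensive, and its price is not monotone in how tolerant the agents are. For the vector in the ten-agent example the price is $\Theta(\sqrt n)$. Nash stable outcomes are individually rational, so our lower bounds apply to them too. We do not classify non-generic vectors, such as $(1,0,-1)$.

The exponents $1/2$ and $2/3$ also occur in a different problem. Asahiro et al. [2010; 2018] showed that a largest ball of radius $\lfloor d/2\rfloor$ approximates the largest subgraph of diameter $d$ within $O(n^{1/2})$ for even $d$ and $O(n^{2/3})$ for odd $d\ge 3$. Our upper bounds use the same balls. In their problem a better algorithm removes the parity effect [Asahiro et al., 2018]. Here we prove that no choice of coalitions removes it.

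Finally, we show that agents with negative utility also change the shape of optimal coalitions. For open vectors with a negative entry, Ganian et al. bounded the diameter of individually rational coalitions by a constant, and asked whether optimal coalitions obey such a bound. In general they do not. Their diameter is $O(\log\log n)$, and this order is attained whenever $s(1)+s(2)>0$ and $s(3)<s(2)$ (Theorems 11 and 12).

## 2 Preliminaries

**Social Distance Games.** A *network* is a simple undirected graph $G$ whose $n$ vertices are *agents*. A *scoring vector* is a non-increasing integer vector $s=(s_1,\dots,s_\delta)$ with $s_1>0$. We put $s(d)=s_d$ for $d\le\delta$. For finite $d>\delta$ we put $s(d)=-\infty$ if $s$ is *closed* and $s(d)=s_\delta$ if $s$ is *open*. In both cases $s(\infty)=-\infty$.

A *coalition* is a set of agents, and an *outcome* is a partition of the agents into coalitions. The utility of $v$ in a coalition $C$ is
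$$u(v,C)=\sum_{w\in C\setminus\{v\}}s(\operatorname{dist}_C(v,w)),$$
where distances are measured in $G[C]$. The *welfare* of a coalition or an outcome is the sum of the utilities of its agents. A coalition is *individually rational* (IR) if all its members have non-negative utility, and an outcome is IR if all its coalitions are. IR coalitions and coalitions of optimal outcomes are connected.

**The Price of Individual Rationality.** Let $\mathrm{OPT}(G)$ be the maximum welfare of an outcome, and $\mathrm{OPT}_{\mathrm{IR}}(G)$ that of an IR outcome. We define
$$\mathrm{Price}_s(n)=\max_G\frac{\mathrm{OPT}(G)}{\mathrm{OPT}_{\mathrm{IR}}(G)},$$
where $G$ ranges over networks with at most $n$ agents and at least one edge.

We call $s$ *generic* if it has no zero entry and, in case its second entry is negative, $s(3)<s_2$. Every strictly decreasing closed vector without zeros is generic. Two members of $C$ are *close* in $C$ if their distance in $G[C]$ is at most $p$, the number of positive entries. Every agent is close to itself.

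The vector $s$ is fixed throughout. Hidden constants may depend on it, and $\tilde\Theta$ and $\tilde\Omega$ hide powers of $\log n$. "With high probability" means with probability tending to one.

**Tools.** Besides the Chernoff and Hoeffding bounds, we use two known results.

**Proposition 1.**

(a) [Kővári et al., 1954] For every $\gamma>0$ there is $\gamma'>0$ such that, for large $\nu$, every graph with at most $\nu$ vertices and at least $\gamma\nu^2$ edges contains $K_{z,z}$ with $z=\lfloor\gamma'\ln\nu\rfloor$.

(b) [Tropp, 2012] Let $Z_i$ be independent symmetric random $n\times n$ matrices with mean zero and spectral norm at most $1$, and suppose $\|\sum_i\mathbb E Z_i^2\|\le\sigma^2$. Then for all $t\ge0$,
$$\Pr\Big[\Big\|\sum_iZ_i\Big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big).$$

## 3 Structural Properties of Outcomes

We first identify the vectors for which individual rationality costs nothing. The second case below uses the familiar potential argument for symmetric additively separable games [Bogomolnaia and Jackson, 2002].

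**Lemma 2.** *If $s$ has no negative entry, or if $s_1+s_2\le0$, then every optimal outcome is IR. In the second case, its coalitions have diameter at most $2$.*

*Proof.* Optimal outcomes have finite welfare, which settles the first case.

For the second, consider the relaxed game in which adjacent members score $s_1$ and all other pairs of members score $s_2$. Relaxed welfare is never smaller than true welfare. Let $\Pi$ be optimal in the relaxed game. Making an agent a singleton changes the relaxed welfare by $-2$ times its relaxed utility, so all relaxed utilities in $\Pi$ are non-negative.

Since $s_1\le-s_2$, every $C\in\Pi$ has minimum degree at least $(|C|-1)/2$, and hence diameter at most $2$. Thus true and relaxed utilities agree on $\Pi$, and the two games have the same optimum. Every optimal outcome of the true game is therefore optimal in the relaxed game, and the above applies to it. ∎

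From now on, let $c=1/(s_1+1)$.

**Lemma 3.** *Let $s$ be generic with a negative entry. If $u(v,C)\ge0$, then $v$ is close to at least $c|C|$ members of $C$. If $C$ has non-negative welfare, then it has at least $c|C|^2$ close ordered pairs.*

*Proof.* If $v$ is close to $\beta$ members, then $u(v,C)\le s_1\beta-(|C|-\beta)$. This gives the first claim, and summing over $v$ gives the second. ∎

A coalition $C$ has welfare at most $s_1|C|^2$. Hence disjoint coalitions of size at most $M$ have total welfare at most $s_1nM$. To bound the sizes of IR coalitions in random networks, we use the following lemma.

**Lemma 4.** *Let $\Gamma$ be a random graph on at most $T$ vertices, $T\ge2$, in which each pair $uv$ is an edge independently with probability $\pi_{uv}$. With probability at least $1-2/T^2$, both of the following hold.*

(a) *All vertex weights $x_v\in[0,1]$ satisfy*
$$\sum_{uv\in E(\Gamma)}x_ux_v\le2\sum_{uv}\pi_{uv}x_ux_v+3\ln T\sum_vx_v,$$
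*where the first two sums run over unordered pairs.*

(b) *Suppose that $\Gamma$ is bipartite with sides $V_1,V_2$, and all $\pi_{uv}\le\gamma/4$. Give $V_1$ any weights in $[0,1]$ with total $\sigma>0$. If $H\subseteq V_2$ has size at most $\sigma$ and the neighborhood of each of its members has weight at least $\gamma\sigma$, then $|H|\le12\ln T/\gamma$.*

*Proof.* Let $e_W$ be the number of edges inside a non-empty set $W$, and let $\mu$ be its mean. Since $\mathbb E\exp(e_W)\le\exp(2\mu)$, we have $e_W>2\mu+3|W|\ln T$ with probability at most $T^{-3|W|}$. A union bound proves (a) for weights in $\{0,1\}$. For general weights, put each $v$ in $W$ independently with probability $x_v$ and take expectations.

For (b), give $H$ weight $1$ and the rest of $V_2$ weight $0$. Then (a) yields $\gamma\sigma|H|\le\gamma\sigma|H|/2+6\sigma\ln T$. ∎

## 4 The Price of Individual Rationality

**Theorem 5.** *Let $s$ be a generic scoring vector, closed or open. If $s$ has no negative entry or $s_1+s_2\le0$, then $\mathrm{Price}_s(n)=1$. Otherwise,*
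$$\mathrm{Price}_s(n)=\begin{cases}\Theta(n/\log n)&\text{if }p=1,\\ \Theta(n^{1/2})&\text{if }p=2,\\ \tilde\Theta(n^{1/2})&\text{if }p\ge4\text{ is even},\\ \tilde\Theta(n^{2/3})&\text{if }p\ge3\text{ is odd}.\end{cases}$$

The first statement follows from Lemma 2, and the rest from Theorems 6–10. For the remainder of this section, $s$ is generic, has a negative entry, and satisfies $s_1+s_2>0$. In particular, $s(p+1)$ is finite.

### 4.1 Lower Bounds

Each network below has diameter at most $p+1$, so the constructions apply to closed and open vectors alike. In each family, consecutive sizes differ by a bounded factor. As $\mathrm{Price}_s$ is non-decreasing, the bounds hold for all large $n$.

The simplest case already shows the mechanism. The welfare is created by intermediaries who cannot be satisfied in any large coalition.

**Theorem 6.** *If $p=2$, then $\mathrm{Price}_s(n)=\Omega(\sqrt n)$.*

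*Proof.* Let $a=|s_3|$. Take disjoint independent sets $X_1,\dots,X_m$, called *blocks*, of $4am$ agents each. Choose $z_i\in X_i$ and make $z_1,\dots,z_m$ a clique. For each pair $ij$, add a *broker* adjacent to all of $X_i\cup X_j$.

Any two block agents are within distance $2$. A broker is within distance $3$ of every block agent, and also of every other broker via the clique. We have $n\le5am^2$, so the grand coalition has welfare at least
$$4am^2(4am^2-1)-am^2n=\Omega(n^2).$$

The broker of $ij$ is within distance $2$ only of $X_i\cup X_j$, the clique, and the brokers sharing an index with it. These are $O(m)$ agents. By Lemma 3, an IR coalition containing a broker has size $O(m)$. A connected coalition without brokers has size at most $m$. Hence $\mathrm{OPT}_{\mathrm{IR}}=O(nm)=O(n^{3/2})$. ∎

For larger even $p$ we use an unbalanced random bipartite graph. The diameter estimate is the usual exposure argument (cf. Bollobás and Klee [1984]).

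**Theorem 7.** *If $p=2k\ge4$, then $\mathrm{Price}_s(n)=\tilde\Omega(\sqrt n)$.*

*Proof.* Take sets $X$ and $Y$ of sizes $N$ and $M=\lceil N/\ln^3N\rceil$. Join each pair in $X\times Y$ independently with probability $\pi$, where
$$\pi^{2k}(NM)^k=N\ln^2N.$$
Both $\pi N$ and $\pi M$ equal $N^{1/(2k)}$ up to powers of $\log N$. With high probability, the following hold.

1. All degrees lie between $1$ and $2\pi N$.
2. The adjacency matrix $A$ satisfies $\|A-\mathbb EA\|\le\theta$, where $\theta=3\sqrt{\pi N\ln N}$.
3. Any two agents on the same side are within distance $2k$.

The first property follows from the Chernoff bound, and the second from Proposition 1(b) with $\sigma^2=\pi N$.

For the third, fix $u,v$ on the same side. Choose disjoint sets $V_1,\dots,V_{2k-1}$ avoiding $u$ and $v$, on alternating sides starting opposite $u$, each containing a $1/(2k)$ fraction of its side (rounded down). Let $R_0=\{u\}$, and let $R_j$ be the set of neighbors of $R_{j-1}$ in $V_j$.

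Note that $\pi(2\pi N)^{2k-2}=o(1)$. So if $1\le|R_{j-1}|\le(2\pi N)^{j-1}$, each vertex of $V_j$ enters $R_j$ independently with probability between $\pi|R_{j-1}|/2$ and $\pi|R_{j-1}|$. Except with probability $\exp(-N^{\Omega(1)})$, the size of $R_j$ is then between $1/4$ and $2$ times $\pi|R_{j-1}||V_j|$. By induction,
$$\pi|R_{2k-1}|=\Omega\big(\pi^{2k}(NM)^k/N\big)=\Omega(\ln^2N).$$
Thus $v$ has no neighbor in $R_{2k-1}$ with probability $\exp(-\Omega(\ln^2N))$, and a union bound proves the third property.

Fix a network with all three properties. Its diameter is at most $p+1$, and its grand coalition has welfare at least $N(N-1)-O(NM)=\Omega(n^2)$.

Let $S$ be an IR coalition with $|S|\ge2$. It contains an agent of $Y$. This agent is close to at most $M$ agents of $Y$ and at most $k(2\pi N)^{2k-1}=o(M)$ agents of $X$. By Lemma 3, $|S|=O(M)$.

The spectral radius $\lambda$ of $G[S]$ satisfies $1\le\lambda\le\pi|S|+\theta$. Close ordered pairs are joined by walks of length at most $2k$, and there are at most $(2k+1)|S|\lambda^{2k}$ such walks. Lemma 3 therefore gives
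$$|S|=O\big((\pi|S|)^{2k}+\theta^{2k}\big).$$
The first term is $o(|S|)$, because $k\ge2$ and
$$\pi^{2k}|S|^{2k-1}=O\big((M/N)^{k-1}\ln^2N\big)=o(1).$$
Hence $|S|=O(\theta^{2k})\le\sqrt N\log^{O(1)}N$, and so $\mathrm{OPT}_{\mathrm{IR}}\le n^{3/2}\log^{O(1)}n$. ∎

When $p$ is odd, a path of length $p$ has a middle *edge*. Far fewer intermediaries then suffice to connect all blocks, which lets us make the blocks smaller.

**Theorem 8.** *If $p=2k+1\ge3$, then $\mathrm{Price}_s(n)=\Omega(n^{2/3}/\log^4n)$.*

*Proof.* Take $t$ *points* and $U=\lceil\ln^2t\rceil$ *lines*. Put each point on each line independently with probability $\pi=c/8$. With high probability, every two points share at least $r=\pi^2U/2$ lines, and the incidence graph satisfies Lemma 4(b) with $T=2t$ and $\gamma=c/2$. Fix such an incidence graph.

Next, *color* each pair of points independently with a uniformly random line containing both. Apply Lemma 4(a) to each of the $U$ colors. We obtain a coloring such that, for every line $\ell$ and all point weights $x_i\in[0,1]$ with total $\sigma$,
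$$\sum_{ij\text{ of color }\ell}x_ix_j\le\sigma^2/r+3\sigma\ln t.\tag{1}$$

The network has three kinds of agents.

- Each point $i$ has an independent *block* $X_i$ of $w=\lceil\sqrt t\rceil$ agents.
- For each point $i$ on a line $\ell$ there is a path $v^1_{i\ell},\dots,v^k_{i\ell}$ of *relays of $\ell$*. The relay $v^1_{i\ell}$ is adjacent to all of $X_i$. We join $v^k_{i\ell}$ to $v^k_{j\ell}$ whenever $ij$ has color $\ell$.
- Each relay has its own pendant path of $k$ *padding* agents. The far ends of all these paths are made into a clique.

Relays and padding agents are called *auxiliary*. There are $Z=O(t\log^2t)$ of them, and $n=\Theta(t^{3/2})$.

Any two block agents are within distance $p$. So are any two auxiliary agents, via the clique. Every block agent has an auxiliary neighbor, so the diameter is at most $p+1$. The grand coalition has welfare at least $tw(tw-1)-O(nZ)=\Omega(n^2)$.

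**Claim 1.** *Every path of length at most $p$ from $X_i$ to $X_j$, $i\ne j$, uses a relay of the color of $ij$. If a relay of $\ell$ is within distance $p$ of an agent of $X_j$, then $j$ lies on $\ell$.*

*Proof.* A path between two relays that uses padding has length at least $p$. Consider a path from $X_i$ to $X_j$ with no block agent in its interior. If it uses padding, its length is at least $p+2$. Otherwise its interior consists of relays of a single line $\ell$. Its length is then at least $k+1+k$, with equality only if $ij$ has color $\ell$. Every path between distinct blocks contains a subpath of this form. So distinct blocks are at distance at least $p$, and the first statement follows.

A path of length at most $p$ from a relay of $\ell$ to $X_j$ uses no padding. The first block it meets therefore belongs to a point on $\ell$. Too few edges remain to reach a different block. ∎

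Consider an IR outcome. The coalitions $S$ with at least $c|S|/2$ auxiliary members have total size at most $2Z/c$, and hence total welfare $O(t^2\log^4t)$.

Let $S$ be any other coalition. Put $x_i=|S\cap X_i|/w$ and $\sigma=\sum_ix_i$, so that $w\sigma\le|S|\le2w\sigma$. By Lemma 3, every member of $S$ is close to at least $cw\sigma/2$ block agents of $S$.

Suppose that $\sigma\ge\ln^3t$, and let $H$ be the set of lines with a relay in $S$. By Claim 1, each line of $H$ contains points of total weight at least $c\sigma/2$. Since $|H|\le U\le\sigma$, Lemma 4(b) gives $|H|=O(\log t)$.

Now count the close ordered pairs of block agents in $S$. Pairs within a block number at most $w^2\sigma$. By Claim 1, all other pairs have a color in $H$. Thus (1) gives
$$\frac c2w^2\sigma^2\le w^2\sigma+2w^2|H|\Big(\frac{\sigma^2}r+3\sigma\ln t\Big)=O\Big(\frac{w^2\sigma^2}{\log t}\Big),$$
which is false for large $t$.

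Hence $|S|\le2w\ln^3t$, and these coalitions contribute $O(t^2\log^3t)$ in total. The price is therefore $\Omega(t/\log^4t)$. ∎

For $p=1$ we use the disjointness graph of random sets. Such sets were used in communication complexity by Babai et al. [1986], and a related graph was constructed by Katz [2012]. Its useful feature here is that very few agents can bridge all its non-edges.

**Theorem 9.** *If $p=1$, then $\mathrm{Price}_s(n)=\Omega(n/\log n)$.*

*Proof.* Let $a=s_1$ and $b=-s_2$. Then $a>b\ge1$, and $s(3)\le-b-1$ by genericity. Choose $\rho$ strictly between $\frac{2b}{a+b}$ and $\frac{2b+1}{a+b+1}$. Then $0<\rho<1$ and
$$\rho a-(1-\rho)(b+1)<b<\rho a-(1-\rho)b.\tag{2}$$

Let $q=\lceil\ln^4N\rceil$, $U=q^2$ and $\pi=\sqrt{\ln(1/\rho)}/q$. Take independent sets $L$ and $R$ of $N$ agents each, together with $U$ *hubs*. Join each agent of $L\cup R$ to each hub independently with probability $\pi$. Join $x\in L$ to $y\in R$ exactly when they have no common hub. Add two *anchors*, one adjacent to all of $L$ and the other to all of $R$. Finally, make the hubs and anchors a clique. The network has diameter $2$.

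Call $A\subseteq L$ *regular* if each member has $(1\pm1/\ln N)\pi U$ hubs and any two members share at most $\ln N$ hubs. Two agents share $j$ or more hubs with probability at most $(\pi^2U)^j/j!$, where $\pi^2U=\ln(1/\rho)$ is a constant. Together with the Chernoff bound, this shows that $L$ is regular with high probability.

Condition on the hubs of a regular $L$. Each $x\in L$ is then adjacent to the agents of $R$ independently, with probability $\rho+o(1)$. So with high probability the grand coalition has welfare at least
$$2N^2\big(\rho a-(1-\rho)b-b-o(1)\big),$$
which is $\Omega(n^2)$ by (2).

For a set $H$ of hubs and $(x,y)\in L\times R$, define $g_H(x,y)$ to be $a$ if $x$ and $y$ are adjacent, $-b$ if they share a hub in $H$, and $-b-1$ otherwise. This bounds their score from above in any coalition whose set of hubs is $H$. Let $h=\lceil24\ln(3N)/c\rceil$.

**Claim 2.** *There is $z=O(\log N)$ such that, with high probability, $\sum_{A\times B}g_H\le b|A||B|$ for all $H$ with $|H|\le h$ and all $A\subseteq L$, $B\subseteq R$ of size at least $z$.*

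*Proof.* Let $z=\lceil\kappa\ln N\rceil$ for a large constant $\kappa$. By averaging, it suffices to treat $|A|=|B|=z$. Fix $A$, $B$ and $H$. Expose the edges between $A$ and the hubs, and between $B$ and $H$. If $A$ is not regular then neither is $L$, so we may assume that $A$ is regular.

Call a hub *private* to $x\in A$ if it lies outside $H$ and $x$ is its only neighbor in $A$. Each $x$ has at least $(1-o(1))\pi U-z\ln N-h=(1-o(1))\pi U$ private hubs.

Define $\hat g(x,y)=-b$ if $x$ and $y$ share a hub in $H$. Otherwise, let $\hat g(x,y)=-b-1$ if $y$ is adjacent to a private hub of $x$, and $\hat g(x,y)=a$ if not. Then $g_H\le\hat g$.

Given the exposed edges, the $z^2$ variables $\hat g(x,y)$ depend on disjoint sets of unexposed edges, so they are independent. Each equals $a$ with probability at most $\rho+o(1)$. By (2), their means are at most $b-\eta$ for a constant $\eta>0$ independent of $\kappa$. Hoeffding's inequality shows that their sum exceeds $bz^2$ with probability at most $\exp(-2\eta^2z^2/(a+b+1)^2)$.

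There are at most $N^{2z}(U+1)^h=\exp(2z\ln N+o(z^2))$ choices of $A$, $B$ and $H$. For large $\kappa$, a union bound finishes the proof. ∎

Fix a network whose grand coalition has welfare $\Omega(n^2)$, which satisfies Claim 2, and in which the edges between $L\cup R$ and the hubs satisfy Lemma 4(b) with $T=3N$ and $\gamma=c/2$.

In an IR outcome, at most $U$ coalitions contain a hub. Those of size below $4(U+2)/c$ contribute $O(U^3)=o(n)$ in total. Let $S$ be any other coalition, let $A=S\cap L$ and $B=S\cap R$, and let $H$ be its set of hubs. If $H\ne\emptyset$, then $|A\cup B|\ge U$, and by Lemma 3 every hub in $H$ has at least $c|A\cup B|/2$ neighbors in $A\cup B$. Lemma 4(b) gives $|H|\le h$.

Pairs involving a hub or an anchor thus contribute at most $2a(h+2)|S|$. If $\min(|A|,|B|)<z$, the remaining pairs contribute at most $2az|S|$. Otherwise, by Claim 2, they contribute at most
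$$2b|A||B|-b|A|(|A|-1)-b|B|(|B|-1)\le b|S|.$$
So $S$ has welfare $O(|S|\log N)$, and $\mathrm{OPT}_{\mathrm{IR}}=O(n\log n)$. ∎

### 4.2 Upper Bounds

We now show that the constructions above are essentially the worst possible.

**Theorem 10.** *$\mathrm{Price}_s(n)$ is $O(n/\log n)$ if $p=1$, $O(n^{1/2})$ if $p$ is even, and $O(n^{2/3})$ if $p\ge3$ is odd.*

*Proof.* Let $C$ be a coalition of an optimal outcome, with $\nu=|C|\ge2$. It is connected and has non-negative welfare. It suffices to split $C$ into IR coalitions while losing at most the stated factor, with $\nu$ in place of $n$. We work inside $G[C]$. Let $P$ be the number of close ordered pairs. Then $P\ge c\nu^2$ by Lemma 3, and $C$ has welfare at most $s_1P\le s_1\nu^2$.

*The case $p=1$.* For bounded $\nu$, a single edge suffices. Otherwise $G[C]$ has at least $(c\nu^2-\nu)/2$ edges. While at least $c\nu^2/4$ edges remain, use Proposition 1(a) to find a $K_{z,z}$ with $z=\Theta(\log\nu)$, make its vertex set a coalition, and delete it. Each deleted agent removes fewer than $\nu$ edges, so $\Omega(\nu)$ agents are deleted. Each of them has utility at least $zs_1+(z-1)s_2\ge z$. Leaving the other agents alone gives welfare $\Omega(\nu\log\nu)$.

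*The case $p\ge2$.* Let $k=\lfloor p/2\rfloor$. Let $\Phi$ be the maximum of $\sum_j|Q_j|^2$ over all partitions of $C$ into coalitions $Q_j$ of diameter at most $2k$. A maximizing partition is IR and has welfare at least $\Phi-\nu$.

A minimal edge cover splits $C$ into stars with at least two vertices each. Hence $\Phi\ge2\nu$, and the welfare is at least $\Phi/2$.

Moreover, $\Phi\ge m$, where $m$ is the number of edges of $G[C]$. To see this, repeatedly remove a vertex of maximum degree $\Delta$ together with its neighbors. Each step creates a coalition of size $\Delta+1$ and removes at most $\Delta(\Delta+1)$ edges.

Now fix $\tau>0$. As long as some ball of radius $k$ contains at least $\tau$ uncovered agents, select its center and declare the whole ball covered. Suppose that $z$ centers are selected and $y\ge z\tau$ agents are covered. Assign each covered agent to its nearest center, breaking ties by a fixed order of the centers. Each resulting cell contains a shortest path from each of its members to its center, so it has diameter at most $2k$. By the Cauchy–Schwarz inequality, $\Phi\ge y^2/z\ge y\tau$; the bound $\Phi\ge y\tau$ is trivial if $z=0$.

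At most $2\nu y\le2\nu\Phi/\tau$ ordered pairs involve a covered agent. Every ball of radius $k$ contains fewer than $\tau$ uncovered agents.

If $p=2k$, each close pair lies in a common ball of radius $k$. Therefore
$$c\nu^2\le P\le2\nu\Phi/\tau+\nu\tau^2.$$
Taking $\tau=\sqrt{c\nu/2}$ gives $\Phi=\Omega(\nu^{3/2})$, as required.

If $p=2k+1$, the two agents of a close pair lie in balls of radius $k$ whose centers are equal or adjacent. Therefore
$$P\le2\nu\Phi/\tau+(\nu+2m)\tau^2\le\Phi\,(2\nu/\tau+3\tau^2).$$
Taking $\tau=\nu^{1/3}$ gives $P\le5\nu^{2/3}\Phi$. ∎

## 5 The Small-World Property for Open Vectors

In this section $s$ is open and $s_\delta<0$, but $s$ need not be generic. Let $D=s_1-s_\delta\ge2$.

An optimal coalition keeps an unhappy group of agents only if the group shortens enough paths between its neighbors. This forces balls to grow quickly.

**Theorem 11.** *Every coalition $C$ of an optimal outcome with $|C|\ge3$ has diameter $O(\log\log|C|)$.*

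*Proof.* Let $\nu=|C|$ and fix $v\in C$. Let $B_r$ be the ball of radius $r$ around $v$ in $G[C]$, and let $\beta_r=|B_r|$. Make the members of $B_r$ singletons, and split $C\setminus B_r$ into its connected components. We compare the scores of ordered pairs, counting separated pairs as $0$.

- A pair inside $B_{r+\delta}$ loses at most $D$.
- A pair with one end outside $B_{r+\delta}$ and the other in $B_r$ gains at least $1$.
- Any other pair loses nothing. Either its score was already the minimum $s_\delta$, or it had a shortest path of length below $\delta$, which avoids $B_r$.

By optimality,
$$2\beta_r(\nu-\beta_{r+\delta})\le D\beta_{r+\delta}^2.$$
Put $y_j=D\beta_{j\delta}/\nu$. If $\beta_{(j+1)\delta}\le\nu/2$, this inequality gives $y_{j+1}\ge\sqrt{y_j}$. Otherwise $y_{j+1}\ge1$. Since $y_0\ge1/\nu$, we obtain $y_j\ge\nu^{-2^{-j}}$.

So every ball of radius $R=\delta\lceil\log_2\log_2\nu\rceil$ has at least $\nu/(2D)$ members. A shortest path of length $2D(2R+1)$ would contain the centers of $2D+1$ disjoint such balls, which is impossible. ∎

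If $s_1+s_2\le0$, Lemma 2 improves this bound to $2$. Otherwise, provided that $s(3)<s_2$, the bound is tight. The construction iterates the idea of Theorem 6: brokers are served by further brokers.

**Theorem 12.** *Suppose that $s_1+s_2>0$ and $s(3)<s_2$. There are arbitrarily large networks of diameter at least $\log_2\log_2n-O(1)$ in which the grand coalition is the unique optimal outcome.*

*Proof.* Let $\kappa$ be a sufficiently small power of $1/2$, depending only on $s$, and let $\varepsilon=\kappa^2$. For $h\ge1$, put
$$t=\varepsilon^{-2^h},\qquad q=\kappa t^2,\qquad m_i=2t\varepsilon^{2^i}\quad(0\le i\le h).$$
These are integers, and $m_i^2=2tm_{i+1}$.

The network consists of a clique $K$ of size $q$ and independent layers $L_0,\dots,L_h$. Layer $L_i$ is divided arbitrarily into $m_i$ *left* and $m_i$ *right classes* of $t$ agents each. The left classes of $L_0$ are completely joined to one half of $K$, and the right classes to the other half. Layer $L_{i+1}$ has one *broker* for each pair $(A,B)$ of a left and a right class of $L_i$, and this broker is adjacent to all of $A\cup B$. The identity $m_i^2=2tm_{i+1}$ makes the layer sizes consistent.

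The layers contain at most $8\varepsilon t^2=8\kappa q$ agents in total, so $q\le n\le(1+8\kappa)q\le2q$. The distance from $K$ to $L_h$ is $h+1=\log_2\log_2n-O(1)$.

Consider a broker $(A,B)\in L_{i+1}$ and an agent $x\in A$. We claim that, for all but at most $t/4$ agents $x'\in B$, this broker is the only common neighbor of $x$ and $x'$. For $i=0$ there are no exceptions. For $i\ge1$, another common neighbor would lie in $L_{i-1}$, so $x$ and $x'$ would be brokers sharing a class. This holds for fewer than $2m_{i-1}\le4\varepsilon t\le t/4$ agents $x'$.

Let $C$ be a largest coalition of an optimal outcome, and let $Y$ be the set of agents outside $C$. The clique alone has welfare $s_1q(q-1)$, while the outcome has welfare at most $s_1n(|C|-1)$. Hence $|C|\ge q^2/n$ and $|Y|\le16\kappa n$. Put $y=|Y\cap(K\cup L_0)|$ and $y'=|Y|-y$. We estimate the change in welfare when the outcome is replaced by the grand coalition.

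*Pairs inside $Y$* lose at most $D|Y|^2\le16D\kappa n(y+y')$.

*Pairs between $Y$ and $C$* previously contributed nothing. In the grand coalition, an agent of $K\cup L_0$ receives at least $q/2$ from $K$, because $s_1+s_2\ge1$. Since $C$ and $K$ differ in $O(\kappa n)$ agents, it receives at least $n/8$ from $C$. Any other agent receives at least $-Dn$ from $C$. These ordered pairs therefore contribute at least $ny/4-2Dny'$.

*Pairs inside $C$* lose nothing, since distances can only decrease. Call a broker $(A,B)\in Y$ *useful* if each of $A$ and $B$ has at most $t/2$ members in $Y$. A useful broker reduces the distance of at least $(t/2)(t/4)$ pairs in $(A\cap C)\times(B\cap C)$ from at least $3$ to $2$. Each such pair gains at least $1$, and distinct brokers account for distinct pairs.

At most $2|Y\cap L_i|/t$ classes of $L_i$ have more than $t/2$ members in $Y$, and each class is adjacent to at most $m_i\le2\varepsilon t$ brokers of $L_{i+1}$. So at most $4\varepsilon(y+y')$ of the $y'$ brokers in $Y$ are not useful. Pairs inside $C$ thus gain at least
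$$\frac{t^2}8\big(y'-4\varepsilon(y+y')\big)\ge\frac{ny'}{16\kappa}-\frac{\kappa n}2(y+y').$$

Altogether, the welfare increases by at least
$$n\left[\frac y4+\Big(\frac1{16\kappa}-2D\Big)y'-\Big(16D+\frac12\Big)\kappa(y+y')\right].$$
For small $\kappa$ this is positive unless $Y=\emptyset$. Hence the optimal outcome is the grand coalition. ∎

## 6 Conclusions and Future Research Directions

For generic scoring vectors, the cost of letting unhappy agents leave falls into four regimes. When it is not $1$, it is polynomial in the number of agents. For open vectors, keeping such agents can also make the diameter of optimal coalitions unbounded, though never more than doubly logarithmic.

The main remaining task is to classify non-generic vectors, which can behave differently. For example, the closed vector $(2,-1)$ has price $\Theta(n/\log n)$, whereas the open vector $(2,-1)$ has price $1$. Indeed, for the open vector, an optimum of the relaxed game in Lemma 2 has connected coalitions, and on these the true and relaxed utilities agree. We do not know the price for the closed vectors $(2,-1,-1)$ and $(1,0,-1)$.

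It is also open whether the logarithmic gaps for $p\ge3$ can be closed, and how much more Nash stability can cost on networks where it is attainable.
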